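# Distance and minimization bounds for approximately submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set functions on $n$ elements that satisfy every submodular inequality up to an additive error $\epsilon$. We show that their worst-case distance from a submodular function is $(1/16-o(1))\epsilon n^2$. This settles a question of Chierichetti, Dasgupta and Kumar, whose lower bound was $\Omega(\epsilon\sqrt n)$. We also show that such functions can nevertheless be minimized in polynomial time to within $\widetilde O(\epsilon n^{2/3})$, and that this error is optimal up to one logarithmic factor.

## 1 Introduction

Let $V$ be a ground set of $n\ge2$ elements. A function $F:2^V\to\mathbb R$ is *$\epsilon$-approximately submodular* if
$$F(A)+F(B)\ge F(A\cup B)+F(A\cap B)-\epsilon\qquad\text{for all }A,B\subseteq V. \tag{1}$$
It is submodular if this holds with $\epsilon=0$. Objectives in machine learning often satisfy only the relaxed condition, because they are estimated from data or because diminishing returns is an imperfect model. The usual remedy is to replace $F$ by a submodular surrogate, at the price
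$$\operatorname{dist}(F)=\min_{f\text{ submodular}}\ \max_{S\subseteq V}|F(S)-f(S)|.$$

For modular functions, the corresponding price is well understood. Kalton and Roberts [16] show that it is $O(\epsilon)$, independently of $n$ (see also [6]). For convex functions on $\mathbb R^n$, Cholewa [8] gives the bound $O(\epsilon\log n)$, and Laczkovich [17] shows that it is tight.

More recently, Chierichetti, Dasgupta and Kumar [7] took up the submodular case. They place the worst-case distance between $\Omega(\epsilon\sqrt n)$ and $O(\epsilon n^2)$, and their first open question asks for the tight bound. Their surrogate approximates $\min F$ to within $O(\epsilon n^2)$, and they also ask whether polynomial time allows a better approximation.

In this paper we answer both questions.

1. We prove that the worst-case distance is $(1/16-o(1))\epsilon n^2$, which determines the leading constant as well as the exponent. The lower bound holds for monotone functions, and for the average error under a distribution on polynomially many sets.
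2. We prove that the Lovász extension of $F$ is always within $O(\epsilon\log n)$ of a convex function. Using this, we minimize $F$ in polynomial time with error $O(\epsilon n^{2/3}\log^{1/3}n)$.
3. We prove that any algorithm making $Q\ge n$ queries has error $\Omega(\epsilon(n/\log Q)^{2/3})$.

## 2 Related Work

Most work on inexact submodular optimization assumes that $F$ is pointwise close to a submodular function. Horel and Singer [14] and Hassidim and Singer [13] studied maximization in models of this kind. For minimization with additive oracle error $\epsilon$, Blais et al. [4] analyzed a cutting-plane method, and El Halabi and Jegelka [10] obtained error $O(\epsilon n)$ from approximate greedy subgradients. The latter argument can be adapted to condition (1), with the same error. Ito [15] considered zero-mean noise, which can be averaged away. For approximately convex functions, Belloni et al. [3] obtained error $O(\epsilon n)$, and Risteski and Li [21] showed that this is optimal in general up to logarithmic factors.

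Several of our tools have earlier sources. The encoding of intervals in Lemma 3 is a group-testing design for consecutive positives, a problem introduced by Colbourn [9]. Our use of sorting networks is analogous to the use of concentrators in [16]. Sampling from nearly log-concave densities goes back to Applegate and Kannan [2] and is central to [3]. Tilting a density to a prescribed mean underlies the entropic barrier of Bubeck and Eldan [5]. Our query lower bound uses the hidden-partition method of Feige et al. [11] and Svitkina and Fleischer [22].

### 2.1 Comparison to Chierichetti et al. [7]

The closest work is [7]. Our results differ from it in three respects.

1. **Sharp distance:** They repair $F$ by adding a concave quadratic function of $|S|$. We show that, in the worst case, no repair is better by any constant factor greater than one.
2. **No gain from global inequalities:** Their repair needs (1) only when $|A\setminus B|=|B\setminus A|=1$. Our example satisfies (1) for all pairs, so the remaining inequalities do not improve the leading term.
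3. **Minimization without a surrogate:** By the first point, a guarantee based on uniform closeness to a submodular function cannot be better than $\Theta(\epsilon n^2)$. We work with $F$ directly.

## 3 Preliminaries

This section fixes notation and describes the computational model.

### 3.1 Notation

Let $[d]=\{1,\dots,d\}$, let $\mathbf 1_A$ be the indicator vector of $A$, and write $y(A)=\sum_{i\in A}y_i$. Logarithms are natural unless a base is given. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Adding a constant to $F$ does not affect our problems, so we assume $F(\emptyset)=0$ whenever we use the following extensions. The *Lovász extension* and the *convex closure* of $F$ are
$$\widehat F(x)=\int_0^\infty F(\{i:x_i>t\})\,dt\quad(x\ge0),$$
$$F^-(x)=\min\{\mathbb E_\mu F(S):\ \mathbb E_\mu\mathbf 1_S=x\}\quad(x\in[0,1]^V),$$
where $\mu$ ranges over distributions on $2^V$. The function $\widehat F$ is positively homogeneous. If $x_1\ge\dots\ge x_n\ge 0$, then
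$$\widehat F(x)=\sum_i x_i\big(F([i])-F([i-1])\big). \tag{2}$$
The function $F^-$ is convex, and $F^-\le\widehat F$ on the cube.

### 3.2 Problem Setting

**Definition 1.** The *convexity defect* of $F$ is $\operatorname{def}(F)=\max_{x\in[0,1]^V}\big(\widehat F(x)-F^-(x)\big)$.

The defect scales with $F$ and does not change when a modular function is added.

In the minimization problem, $F$ is fixed in advance. A randomized algorithm knows $\epsilon$, queries values $F(S)$ adaptively, and outputs a set $\hat S$. Its *error* is $F(\hat S)-\min F$. Running time counts queries and operations on real numbers.

## 4 Main Results

We first describe a function that is far from submodular. We then give the minimization algorithm and explain the ideas behind both.

### 4.1 The interval construction

Fix an integer $h\ge2$. Let $N=h^3$ and $\mathcal K=\{0,\dots,N+h\}$. An integer interval $[a,a+s]\subseteq\mathcal K$ has *length* $s$, and it is *short* if $0\le s\le h$. Lemma 3 below provides a set $X$ of size $h+O(\sqrt{h\log h})$ and codewords $c(k)\subseteq X$ such that, writing $c(I)=\bigcup_{k\in I}c(k)$,
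$$c(k)\subseteq c(I)\iff k\in I\qquad\text{for every short interval }I\text{ and every }k\in\mathcal K. \tag{3}$$
For $x\subseteq X$, define
$$u(x)=\max\{k:c(k)\subseteq x\},\qquad v(x)=\max\{-k:c(k)\subseteq x\},\qquad s(x)=u(x)+v(x),$$
where an empty maximum equals $-(N+h)$. These functions are integer-valued and nondecreasing in $x$. If $I=[a,b]$ is short, then $u(c(I))=b$, $v(c(I))=-a$, and $s(c(I))$ is the length of $I$.

Let $Y$ be a disjoint copy of $X$, with copies $c',u',v',s'$ of these maps. Write a subset of $X\cup Y$ as $(x,y)$, and put
$$\Psi(x,y)=ss'-3\big(\lfloor s/2\rfloor u'+\lceil s/2\rceil v'\big)-3\big(u\lfloor s'/2\rfloor+v\lceil s'/2\rceil\big),$$
$$F(x,y)=\Psi(x,y)-2\|\Psi\|_\infty\big(|x|^2+|y|^2\big). \tag{4}$$
Unprimed functions are evaluated at $x$ and primed functions at $y$. This construction gives our main result.

**Theorem 1.** Every $\epsilon$-approximately submodular function on $n$ elements satisfies $\operatorname{dist}(F)\le\epsilon n^2/16$. Conversely, there are a nonnegative, monotone, $\epsilon$-approximately submodular $F$ and a distribution $\mathcal D$ on $\operatorname{poly}(n)$ sets such that every submodular $f$ satisfies
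$$\mathbb E_{S\sim\mathcal D}|F(S)-f(S)|\ \ge\ \epsilon\Big(\frac{n^2}{16}-O\big(n^{3/2}\sqrt{\log n}\big)\Big).$$

The upper bound is the quadratic repair of [7], and the lower bound is new.

### 4.2 Blockwise cutting planes

We minimize $F$ by a cutting-plane method on $[0,1]^V$. At a point $x$, we sort the elements by their coordinates and split the order into blocks. Algorithm 1 computes the part of the cut that belongs to one block. It uses the barrier
$$R(\xi)=-4\sum_{i=1}^d\log(1-\xi_i^2)\qquad\text{on }D=(-1,1)^d$$
and the inner region $E=\{\xi\in D:\sum_i(1-\xi_i^2)^{-4}\le10d\}$.

> **Algorithm 1: Cut for one block**
>
> **Require:** $G:2^{[d]}\to\mathbb R$ with $G(\emptyset)=0$ and $\operatorname{def}(G)\le\gamma$; a nonincreasing $w\in[0,1]^d$; a parameter $1\le\ell\le\sqrt d$.
>
> 1. Let $a_i=G([i])-G([i-1])$, $\tau=4\gamma/\ell$ and $H(S)=(G(S)-a(S))/\tau$.
> 2. Let $\rho=w_1-w_d$ and write $w=w_d\mathbf 1+\rho v$, with $v=0$ if $\rho=0$. Set $z_i=1+v_i+(d-i)/d$.
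> 3. Define $U_\theta(\xi)=\widehat H(z+\xi)-\theta^\top\xi+R(\xi)$, $\ \Lambda(\theta)=\log\int_De^{-U_\theta}$, and $\pi_\theta=e^{-U_\theta-\Lambda(\theta)}$.
> 4. By stochastic gradient descent, find $\theta$ with $\Lambda(\theta)\le\min\Lambda+1$.
> 5. By sampling, compute $u$ within $\ell_1$-distance $1$ of $\bar u=\theta-\mathbb E_{\pi_\theta}[\nabla R(\xi)\mid\xi\in E]$.
> 6. Return $y=a+\tau u$.

**Theorem 2.** If $F$ is $\epsilon$-approximately submodular, then $\operatorname{def}(F)=O(\epsilon\log n)$.

**Theorem 3.** Let $1\le\ell\le n^{1/3}$. Suppose we are given $M\ge\gamma>0$ with $\operatorname{def}(F)\le\gamma$ and $\max F-\min F\le M$. In time $\operatorname{poly}(n,\log(2M/\gamma))\,e^{O(\ell)}$ one can find a set that, with probability at least $2/3$, has error
$$O\big(\gamma(n/\ell)^{2/3}\big).$$
If only queries are counted, then $\operatorname{poly}(n)e^{O(\ell)}$ of them suffice, and $M$ is not needed.

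With $\ell=\Theta(\log n)$, Theorems 2 and 3 give error $O(\epsilon n^{2/3}\log^{1/3}n)$ in polynomial time.

### 4.3 Analysis

In (4), the term $ss'$ violates submodularity by one unit when each of two intervals grows by one point. The other terms of $\Psi$ cancel this violation unless each interval grows in a direction dictated by the parity of the other's length. Since the direction alternates, two violations never add up in a single inequality.

A bounded correction cannot exploit this alternation. After averaging over translations, growing an interval to the left has almost the same distribution as growing it to the right. The averaged correction must therefore pay for all $h^2$ violations, which forces it to have size about $h^2/4$. As $n\approx2h$, this is $n^2/16$.

For minimization, we split the error of a cut $y$ at $x$ into two parts:
$$\widehat F(x)+y^\top(\mathbf 1_A-x)-F(A)=\underbrace{y(A)-F(A)}_{\text{Feasibility-Term}}+\underbrace{\widehat F(x)-y^\top x}_{\text{Tightness-Term}}.$$
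Take $\ell=1$. A block of size $d$ contributes $O(\gamma\sqrt d)$ to both terms. It contributes a further $O(\gamma\rho d)$ to the second, where $\rho$ is the range of $x$ on the block. The ranges sum to at most one, so the total is $O(\gamma(n/\sqrt d+d))$. This is smallest at $d=n^{2/3}$.

## 5 Proof

This section collects facts about the Lovász extension, states the lemmas we need, and proves the three theorems. Lemmas 2, 3 and 5 are proved in the Appendix.

### 5.1 The Lovász extension

**Lemma 1 ([18]).** If $f$ is submodular, then $\widehat f=f^-$ on $[0,1]^V$.

For an ordered partition $V_1,\dots,V_m$ of $V$, let $P_b=V_1\cup\dots\cup V_b$ and $P_0=\emptyset$. The associated *minors* are
$$G_b(B)=F(P_{b-1}\cup B)-F(P_{b-1}),\qquad B\subseteq V_b.$$

**Lemma 2.** Suppose $\operatorname{def}(F)\le\gamma$. Then:

(a) $F$ is $2\gamma$-approximately submodular.

(b) $\widehat F(x+x')\le\widehat F(x)+\widehat F(x')+\gamma(\|x\|_\infty+\|x'\|_\infty)$ for all $x,x'\ge0$.

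(c) $\operatorname{def}(G_b)\le\gamma$ for each $b$, and $F(A)\ge\sum_bG_b(A\cap V_b)-2\gamma m$ for all $A\subseteq V$.

### 5.2 Useful lemmas

The next lemma is responsible for the sharp constant in Theorem 1. Recording the position of a short interval takes only $o(h)$ extra elements.

**Lemma 3.** There are a set $X$ of size $h+O(\sqrt{h\log h})$ and codewords $c(k)\subseteq X$, $k\in\mathcal K$, that satisfy (3).

For Theorem 2 we need small sorting networks.

**Lemma 4 ([1]).** For every $W\ge2$ there is a network of $O(W\log W)$ comparators that sorts every input of length $W$.

The last lemma is the guarantee for a single block.

**Lemma 5.** Algorithm 1 can be implemented in time $\operatorname{poly}(d,\log(1/\delta))e^{O(\ell)}$ so that, with probability at least $1-\delta$,
$$y(A)\le G(A)+O\big(\gamma\sqrt{d/\ell}\big)\quad\text{for all }A\subseteq[d],$$
$$\widehat G(w)-y^\top w\le O\big(\gamma\sqrt{d/\ell}+\gamma\rho d/\ell\big).$$

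### 5.3 Proof of Theorem 1

*Proof.* We use the identity
$$|A\cup B|^2+|A\cap B|^2-|A|^2-|B|^2=2|A\setminus B|\,|B\setminus A|. \tag{5}$$
Let $q(S)=\frac\epsilon2|S|(n-|S|)$. By (5), $q$ satisfies the submodular inequality with slack at least $\epsilon$ on incomparable pairs. On comparable pairs, every function satisfies it with equality. Hence $F+q$ is submodular whenever $F$ satisfies (1). Since $0\le q\le\epsilon n^2/8$, the function $F+q-\epsilon n^2/16$ proves the upper bound.

For the lower bound, we may take $\epsilon=1$ and $n$ large. By Lemma 3 we can choose $h=n/2-O(\sqrt{n\log n})$ with $|X|+|Y|\le n$. Any remaining elements are added to $X$ and belong to no codeword. Let $F$ be given by (4).

*Step 1: $F$ is $1$-approximately submodular.* Consider two subsets of $X\cup Y$. If their $X$-parts or their $Y$-parts are incomparable, then by (5) the quadratic term in (4) has slack at least $4\|\Psi\|_\infty$, so (1) holds. If one set contains the other, then (1) is trivial.

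The remaining pairs are $(x_1,y_0)$ and $(x_0,y_1)$ with $x_0\subseteq x_1$ and $y_0\subseteq y_1$. For them we must show that
$$\square F:=F(x_1,y_1)-F(x_1,y_0)-F(x_0,y_1)+F(x_0,y_0)\le1.$$
Let $\Delta$ denote the increment from $x_0$ to $x_1$, or from $y_0$ to $y_1$. The quadratic term cancels, and
$$\square F=\Delta s\,\Delta s'-3\big(\Delta\lfloor s/2\rfloor\,\Delta u'+\Delta\lceil s/2\rceil\,\Delta v'\big)-3\big(\Delta u\,\Delta\lfloor s'/2\rfloor+\Delta v\,\Delta\lceil s'/2\rceil\big). \tag{6}$$
All these increments are nonnegative integers. Both $\Delta\lfloor s/2\rfloor$ and $\Delta\lceil s/2\rceil$ are at least $\lfloor\Delta s/2\rfloor$, and likewise for $s'$. Therefore
$$\square F\le\Delta s\,\Delta s'-3\lfloor\Delta s/2\rfloor\Delta s'-3\Delta s\lfloor\Delta s'/2\rfloor .$$
Since $3\lfloor k/2\rfloor\ge k$ for integers $k\ge2$, the right side is nonpositive if $\Delta s\ge2$ or $\Delta s'\ge2$. Otherwise it is at most $1$.

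*Step 2: a family of violated inequalities.* Let $0\le i,j<h$ and $a,a'\in[N]$. Put $I_0=[a,a+i]$ and $J_0=[a',a'+j]$. Extend each interval by one point:

- $I_1$ extends $I_0$ to the right if $j$ is even, and to the left if $j$ is odd.
- $J_1$ extends $J_0$ to the right if $i$ is even, and to the left if $i$ is odd.

All four intervals are short. Let $x_r=c(I_r)$ and $y_r=c'(J_r)$ for $r=0,1$, so that $\Delta s=\Delta s'=1$.

If $i$ is even, then $\Delta\lfloor s/2\rfloor=0$ and $\Delta v'=0$. If $i$ is odd, then $\Delta\lceil s/2\rceil=0$ and $\Delta u'=0$. So the first bracket in (6) vanishes, and by symmetry so does the second. Thus $\square F=1$, whereas $\square f\le0$ for every submodular $f$.

*Step 3: averaging over translations.* Regard $\square$ as a signed measure on sets. Let $\sigma_{ij}$ be its average over $a,a'\in[N]$, and let $\sigma=\sum_{0\le i,j<h}\sigma_{ij}$. By Step 2,
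$$\langle\sigma,F-f\rangle\ge h^2\qquad\text{for every submodular }f. \tag{7}$$
For $0\le i,j\le h$, let $\omega_{ij}$ be the law of $\big(c([a,a+i]),\,c'([a',a'+j])\big)$ for independent uniform $a,a'\in[N]$.

An extension to the right keeps the left endpoint uniform on $[N]$. An extension to the left makes it uniform on $\{0,\dots,N-1\}$, which changes its law by $2/N$ in $\ell_1$. One of the four sets in $\square$ involves two extensions, and two of them involve one. Hence
$$\big\|\sigma_{ij}-(\omega_{i+1,j+1}-\omega_{i+1,j}-\omega_{i,j+1}+\omega_{ij})\big\|_1\le8/N.$$
Summed over $i$ and $j$, the terms in parentheses telescope to $\omega_{hh}-\omega_{h0}-\omega_{0h}+\omega_{00}$. So
$$\|\sigma\|_1\le4+8h^2/N=4+8/h.$$
Let $\mathcal D=|\sigma|/\|\sigma\|_1$. Its support has at most $4h^2N^2$ sets, and (7) gives
$$\mathbb E_{\mathcal D}|F-f|\ge\frac{h^2}{4+8/h}=\frac{n^2}{16}-O\big(n^{3/2}\sqrt{\log n}\big).$$

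Finally, replace $F$ by $F-F(\emptyset)+2\|F\|_\infty|S|$. This function is monotone and nonnegative. Adding a constant and a modular function preserves both (1) and the lower bound. ∎

### 5.4 Proof of Theorem 2

*Proof.* Fix $x\in[0,1]^V$. The linear program defining $F^-(x)$ has $n+1$ equality constraints, so it has an optimal solution $\mu$ supported on at most $n+1$ sets. Let $W=(n+1)^3$, and round the masses of $\mu$ down to multiples of $1/W$. This gives
$$\mu=\frac1W\sum_{k=1}^{W'}\delta_{S_k}+\mu_0,$$
where $W'\le W$ and $\mu_0\ge0$ has mass $\eta\le(n+1)^{-2}$.

Feed $S_1,\dots,S_{W'}$ to the network of Lemma 4, with each comparator acting as $(A,B)\mapsto(A\cap B,A\cup B)$. The network sorts the membership bits of every element. Its output is therefore a chain $C_1\subseteq\dots\subseteq C_{W'}$ with the same sum of indicator vectors.

By (1), each comparator raises the sum of the $F$-values by at most $\epsilon$. So $\mu'=\frac1W\sum_k\delta_{C_k}+\mu_0$ has mean $x$, and
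$$\mathbb E_{\mu'}F\le F^-(x)+O(\epsilon\log n). \tag{8}$$

It remains to handle $\mu_0$ without any bound on the range of $F$. Let $q$ be as in Section 5.3. Since $F+q$ is submodular, Lemma 1 gives
$$\mathbb E_{\mu'}(F+q)\ge\widehat F(x)+\widehat q(x).$$
Put $x'=\frac1W\sum_k\mathbf 1_{C_k}$. Because the $C_k$ form a chain, $\frac1W\sum_kq(C_k)=\widehat q(x')$. Also $\widehat q(x)=\frac\epsilon2\sum_{i<j}|x_i-x_j|$ and $0\le x-x'\le\eta\mathbf 1$. Thus
$$\mathbb E_{\mu'}q\le\widehat q(x')+\eta\epsilon n^2/8\le\widehat q(x)+\eta\epsilon n^2\le\widehat q(x)+\epsilon.$$
Hence $\widehat F(x)\le\mathbb E_{\mu'}F+\epsilon$, and (8) completes the proof. ∎

### 5.5 Proof of Theorem 3

*Proof.* Let $d_0=\lceil n^{2/3}\ell^{1/3}\rceil$, so that $\ell^2\le d_0\le n$. Given $x\in[0,1]^V$, sort the elements by decreasing coordinate. Split this order into $m=\lfloor n/d_0\rfloor$ consecutive blocks with sizes in $[d_0,2d_0)$. Run Algorithm 1 on each minor $G_b$ with $w=x|_{V_b}$, and concatenate the outputs into $y$.

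By (2), $\widehat F(x)=\sum_b\widehat G_b(x|_{V_b})$. The ranges $\rho$ of the blocks sum to at most $1$. If all calls succeed, Lemmas 2(c) and 5 give
$$y(A)\le F(A)+\Gamma\ \text{ for all }A,\qquad\widehat F(x)\le y^\top x+\Gamma,$$
where
$$\Gamma=O\big(\gamma(m\sqrt{d_0/\ell}+d_0/\ell)\big)=O\big(\gamma(n/\ell)^{2/3}\big).$$
Averaging the first inequality gives $y^\top x'\le F^-(x')+\Gamma$ for all $x'$ in the cube. Therefore
$$y^\top(x'-x)\ge0\quad\Longrightarrow\quad\widehat F(x)\le F^-(x')+2\Gamma. \tag{9}$$

Run the central-cut ellipsoid method [12], starting from the ball circumscribing the cube. At a center outside the cube, cut along a violated facet. At a center $x$ in the cube, compute $y$ and keep $\{x':y^\top(x'-x)\le0\}$, stopping if $y=0$.

Let $A^*$ minimize $F$, and put $\vartheta=\gamma/M$. By convexity, $F^-\le\min F+\gamma$ on the set $K=(1-\vartheta)\mathbf 1_{A^*}+\vartheta[0,1]^V$, which has volume $\vartheta^n$. After $O(n^2\log(n/\vartheta))$ steps, either the method has stopped or its ellipsoid has smaller volume than $K$. In both cases, the premise of (9) held for some $x'\in K$ at some center $x$ in the cube. At that center,
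$$\widehat F(x)\le\min F+\gamma+2\Gamma.$$
Since $\widehat F(x)$ is an average of $F$ over level sets of $x$, we output the best level set of all centers in the cube. We choose $\delta$ so that all calls succeed with probability at least $2/3$.

For the last statement, keep a set of candidate vertices, initially $\{0,1\}^V$. By the centerpoint theorem, its convex hull contains a point $x$ such that every closed halfspace containing $x$ contains at least a $1/(n+1)$ fraction of the candidates. Compute $y$ at $x$, and delete the candidates $x'$ with $y^\top(x'-x)\ge0$. No candidate survives $n(n+1)$ rounds. In the round that deletes $\mathbf 1_{A^*}$, (9) gives $\widehat F(x)\le\min F+2\Gamma$. ∎

### 5.6 Application to learning and noisy oracles

Theorem 1 limits learning with submodular hypotheses. Suppose examples are drawn from $\mathcal D$ and labeled exactly by $F$. No submodular inequality is violated by more than $\epsilon$. Still, every submodular predictor has absolute loss at least $(1/16-o(1))\epsilon n^2$, however many examples are available.

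If instead $F$ is within $\epsilon$ of a submodular function, then Lemma 1 gives $\operatorname{def}(F)=O(\epsilon)$, and Theorem 2 is not needed. Take $\ell=\Theta(\log Q)$ in Theorem 3 and combine it with Theorem 4 below. For this smaller class, the optimal error with $Q$ queries is $\Theta(\epsilon(n/\log Q)^{2/3})$ throughout $n^C\le Q\le\exp(n^{1/3})$, where $C$ is an absolute constant.

## 6 Lower bound

We now show that the exponent $2/3$ cannot be improved. To this end, we hide a set of low value in a sequence of layers.

Take disjoint layers $V_1,\dots,V_L\subseteq V$, each of size $m$, where $4L$ divides $m$. Other elements are ignored. Let $p_j=\frac34-\frac j{2L}$ and $q_j=1-p_j$, so that both lie in $[\frac14,\frac34]$. Choose $A_j\subseteq V_j$ of size $p_jm$, and let $A=\bigcup_jA_j$.

For a set $S$, let $a_j$ and $b_j$ be the fractions of $A_j$ and of $V_j\setminus A_j$ that it contains. Put
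$$s_j=p_ja_j+q_jb_j=|S\cap V_j|/m,\qquad\delta_j=a_j-b_j.$$
For a small $\beta>0$, fix two $C^2$ functions:

- $\psi$ is odd, equals $t$ on $[-\beta,\beta]$, is constant on $[2\beta,\infty)$, and satisfies $0\le\psi'\le1$ and $|\psi''|\le2/\beta$.
- $\eta$ is even, equals $t^2$ on $[-2\beta,2\beta]$, is affine on $[3\beta,\infty)$, and satisfies $0\le\eta''\le2$.

Then $|\psi|\le2\beta$ and $\eta(1)\le6\beta$. Define
$$P_{ij}=(1-s_i)s_j-q_ip_j\big(\delta_i\delta_j-\psi(\delta_i)\psi(\delta_j)\big)\quad(i<j),$$
$$N_j=s_j(1-s_j)-p_jq_j\big(\delta_j^2-\eta(\delta_j)\big),$$
$$D_k=\sum_{i<k}\frac{8(1-a_i)}{k-i}+\sum_{i>k}\frac{8b_i}{i-k},\qquad Z=-\sum_k\delta_k\max\{1-D_k,0\}^3,$$
$$\Phi=Z+K_1L\sum_{i<j}(j-i)^{-3/2}P_{ij}+K_2L\sum_jN_j.$$
We compare $\Phi$ with
$$\Phi_0=K_1L\sum_{i<j}(j-i)^{-3/2}(1-s_i)s_j+K_2L\sum_js_j(1-s_j),$$
which is nonnegative and does not depend on $A$. Call $S$ *balanced* if $|\delta_j|\le\beta$ for all $j$.

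**Lemma 6.** There is an absolute constant $K_1\ge1$ such that, with $K_2=200K_1$ and $\beta=1/(6K_2L)$:

(a) $\Phi$ is submodular;

(b) $\Phi(A)\le-L/2$;

(c) $|\Phi(S)-\Phi_0(S)|\le2\beta$ for every balanced $S$.

*Proof.* (a) Adding an element increases one of the variables $a_j,b_j$ by a fixed amount. It therefore suffices to show that all second partial derivatives of $\Phi$ on $[0,1]^{2L}$, including the diagonal ones, are nonpositive.

The $k$-th term of $Z$ depends on $b_i$ only if $i\ge k$, and on $a_j$ only if $j\le k$. It is linear in $(a_k,b_k)$. Hence
$$\partial_{b_i}\partial_{a_j}Z=0\qquad(i\le j). \tag{10}$$
Any second derivative of $Z$ in variables from layers $i$ and $j$, with $r=|i-j|$, has absolute value at most
$$\frac{48}{\max\{r,1\}}+384\sum_{k\ne i,j}\frac1{|k-i||k-j|}=O\Big(\frac{\log(2+r)}{1+r}\Big).$$
This is at most $K_0/\sqrt{1+r}$ for an absolute constant $K_0\ge1$. Set $K_1=16K_0$.

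Consider first two layers $i<j$. With $\omega=1-\psi'(\delta_i)\psi'(\delta_j)\in[0,1]$, we have
$$\begin{aligned}
\partial_{a_i}\partial_{a_j}P_{ij}&=-p_ip_j-q_ip_j\omega\le-\tfrac1{16},&\qquad
\partial_{b_i}\partial_{b_j}P_{ij}&=-q_iq_j-q_ip_j\omega\le-\tfrac1{16},\\
\partial_{a_i}\partial_{b_j}P_{ij}&=-p_iq_j+q_ip_j\omega\le-\tfrac r{2L},&
\partial_{b_i}\partial_{a_j}P_{ij}&=-q_ip_j+q_ip_j\omega\le0.
\end{aligned}$$
After multiplication by $K_1Lr^{-3/2}$, the first three are at most $-K_0/\sqrt r$, which absorbs the contribution of $Z$. For the fourth, $Z$ contributes nothing by (10).

Now consider two variables from the same layer $j$. Each $P$-term involving this layer contributes at most $\|\psi''\|_\infty\|\psi\|_\infty\le4$, and contributes zero unless $|\delta_j|\le2\beta$. Their weighted sum is at most $24K_1L$. On the other hand,
$$\partial_{a_j}^2N_j\le-\tfrac18,\qquad\partial_{b_j}^2N_j\le-\tfrac18,\qquad\partial_{a_j}\partial_{b_j}N_j=-p_jq_j\eta''(\delta_j).$$
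The diagonal derivatives of $\Phi$ are thus at most $K_0+24K_1L-25K_1L\le0$. The mixed derivative of $N_j$ is always nonpositive, and it is at most $-3/8$ when $|\delta_j|\le2\beta$. Together with (10), this settles the mixed derivative of $\Phi$.

(b) At $A$ we have $\delta_k=1$ and $D_k=0$ for all $k$, so $Z=-L$. Also $P_{ij}=q_ip_j\psi(1)^2\le4\beta^2$ and $N_j=p_jq_j\eta(1)\le2\beta$. Hence
$$\Phi(A)\le-L+12K_1L^2\beta^2+2K_2L^2\beta\le-L+3K_2L^2\beta=-L/2.$$

(c) On a balanced set, $\Phi-\Phi_0=Z$. If $r=k-j\ge2$, then
$$D_j+D_k\ge\sum_{j<i<k}\frac8r(b_i+1-a_i)\ge\frac{8(r-1)(1-\beta)}r\ge2.$$
So at most two indices have $D_k<1$. Each contributes at most $\beta$ to $|Z|$. ∎

**Theorem 4.** There is an absolute $c>0$ such that the following holds whenever $n\le Q\le e^{cn}$. For every randomized algorithm making at most $Q$ queries, there is an $\epsilon$-approximately submodular $F$ on which its error is at least $c\epsilon(n/\log Q)^{2/3}$ with probability at least $3/4$. Moreover, $\operatorname{dist}(F)\le\epsilon/4$.

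*Proof.* Let $L=\lfloor c_1(n/\log Q)^{1/3}\rfloor$ for a small constant $c_1$. For small $c$ we have $L\ge1$. Let $m=4L\lfloor n/(4L^2)\rfloor\ge n/(2L)$ and $\lambda=\epsilon/(8\beta)$.

Define $F_A=\lambda\Phi_0$ on balanced sets and $F_A=\lambda\Phi$ elsewhere. By Lemma 6, $F_A$ is within $\epsilon/4$ of a submodular function, so it satisfies (1). It is nonnegative on balanced sets, while
$$F_A(A)\le-\lambda L/2=-\Omega(\epsilon L^2).$$

Choose the $A_j$ independently and uniformly. For a fixed set $S$, we have $a_j-s_j=q_j\delta_j$. Hoeffding's inequality for sampling without replacement gives
$$\Pr(S\text{ is not balanced})\le2Le^{-\beta^2m/32}\le2LQ^{-8},$$
provided that $c_1$ is small enough.

Run the algorithm on $\lambda\Phi_0$. This run is independent of $A$, so with probability at least $3/4$ all its queries and its output are balanced. On that event, the run on $F_A$ with the same random bits is identical, and it has error $\Omega(\epsilon L^2)$. Averaging over $A$ gives a fixed choice of $A$ with the stated property. ∎

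The function $\lambda\Phi_0$ is itself submodular and has minimum $0$. The same coupling therefore shows that estimating the value $\min F$ with success probability $2/3$ also incurs error $\Omega(\epsilon(n/\log Q)^{2/3})$.

## 7 Conclusion

We have shown that an $\epsilon$-approximately submodular function can be $(1/16-o(1))\epsilon n^2$ away from every submodular function, matching the upper bound of [7]. Its Lovász extension is nevertheless nearly convex, and it can be minimized with a far smaller error. Our bounds for minimization differ by a factor $O(\log n)$, which comes entirely from Theorem 2. We do not know whether this factor is necessary.

## A Appendix

### A.1 Proof of Lemma 2

(a) At $x=(\mathbf 1_A+\mathbf 1_B)/2$ we have $2\widehat F(x)=F(A\cup B)+F(A\cap B)$ and $2F^-(x)\le F(A)+F(B)$.

(b) We may assume that $\alpha=\|x\|_\infty$ and $\alpha'=\|x'\|_\infty$ are positive. Homogeneity of $\widehat F$ and convexity of $F^-$ give
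$$\widehat F(x+x')\le(\alpha+\alpha')\Big(F^-\Big(\frac{x+x'}{\alpha+\alpha'}\Big)+\gamma\Big)\le\alpha F^-(x/\alpha)+\alpha'F^-(x'/\alpha')+\gamma(\alpha+\alpha').$$
Now use $F^-\le\widehat F$.

(c) Consider the face of the cube on which the coordinates in $P_{b-1}$ equal $1$ and those outside $P_b$ equal $0$. On it, $\widehat F=F(P_{b-1})+\widehat G_b$ and $F^-=F(P_{b-1})+G_b^-$. This bounds the defect of $G_b$. Applying (a) to $A\cap P_b$ and $P_{b-1}$ gives
$$F(A\cap P_b)-F(A\cap P_{b-1})\ge G_b(A\cap V_b)-2\gamma.$$
Summing over $b$ finishes the proof. ∎

### A.2 Proof of Lemma 3

Let $b=\lceil\log_2(N+h+1)\rceil$, $w=\lceil\sqrt{hb}\rceil$ and $m=\lceil h/w\rceil+1$. The *window* of $k$ is $j=\lfloor k/w\rfloor$, and we write $j_1,\dots,j_b$ for the binary digits of $j$. Define
$$X=\mathbb Z_{mw}\sqcup\big(\mathbb Z_m\times[b]\times\{0,1\}\big),$$
$$c(k)=\{k\bmod mw\}\cup\{(j\bmod m,\ i,\ j_i):i\in[b]\}.$$
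Then $|X|=mw+2mb=h+O(\sqrt{h\log h})$.

Clearly $k\in I$ implies $c(k)\subseteq c(I)$. Conversely, let $I$ be short and suppose $c(k)\subseteq c(I)$. The interval $I$ meets at most $m$ consecutive windows, and these are distinct modulo $m$. All triples of $c(k)$ must therefore come from a single window met by $I$. That window has the same digits as $j$, so it equals $j$.

In addition, some $k'\in I$ satisfies $k'\equiv k\pmod{mw}$. Both $k$ and $k'$ lie in windows met by $I$, so $|k-k'|<mw$. Hence $k=k'\in I$. ∎

### A.3 Two auxiliary lemmas

Let $D_0=[-\frac1{2d},\frac1{2d}]^d$.

**Lemma 7.** Let $U$ be continuous on $D$, and suppose $U_0\le U\le U_0+\ell$ with $U_0$ convex. Suppose also that $\sup_{D_0}U_0-\inf_DU_0\le W$, where $W\ge d$. Then $\pi\propto e^{-U}$ can be sampled to total variation distance $\delta$ with $\operatorname{poly}(W,\log(1/\delta))e^{O(\ell)}$ operations and evaluations of $U$.

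*Proof.* We use two results of Lovász and Simonovits [19].

- If $\pi_0$ is a log-concave distribution on a convex set of diameter $\varrho$, and $S_1,S_2,S_3$ is a measurable partition of that set with $S_1,S_2$ at distance at least $r$, then $\pi_0(S_3)\ge(2r/\varrho)\min\{\pi_0(S_1),\pi_0(S_2)\}$.
- Consider a lazy reversible chain with atomless stationary law $\pi$ and conductance $\phi$, started from a law with density at most $K$ with respect to $\pi$. After $k$ steps it is within $\sqrt K(1-\phi^2/2)^k$ of $\pi$ in total variation.

Let $t=1/(2W)$, and put $T_b\xi=(1-t)\xi+tb$ for $b\in D_0$. Our chain stays in place with probability $1/2$. Otherwise it draws $b$ uniformly from $D_0$ and $T$ uniformly from $\{T_b,T_b^{-1}\}$. It then moves to $T\xi$ with probability $\min\{1,|\det T|\,\pi(T\xi)/\pi(\xi)\}$, where $\pi=0$ outside $D$. This Metropolis chain is reversible with respect to $\pi$.

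By convexity, $U(T_b\xi)\le U(\xi)+tW+\ell$. A move by $T_b$ is thus accepted with probability at least $(1-t)^de^{-1/2-\ell}\ge e^{-\ell}/4$. So the transition law from $\xi$ dominates $e^{-\ell}/16$ times the uniform law on the cube $(1-t)\xi+tD_0$, whose side is $t/d$.

If $\|\xi-\xi'\|_2\le r:=t/(2d^{3/2})$, the two cubes share at least half their volume. The two transition laws are then at total variation distance at most $1-\alpha$, where $\alpha=e^{-\ell}/32$.

Given a measurable $Y\subseteq D$, let $S_1\subseteq Y$ and $S_2\subseteq D\setminus Y$ consist of the points that cross to the other side with probability less than $\alpha/2$. Let $S_3$ be the rest of $D$. Then $S_1$ and $S_2$ are at distance at least $r$. By reversibility, the stationary flow out of $Y$ is at least $\alpha\pi(S_3)/4$.

Put $p=\min\{\pi(Y),1-\pi(Y)\}$. If $\pi(S_1)$ or $\pi(S_2)$ is less than $p/2$, then $\pi(S_3)\ge p/2$. Otherwise we apply the first result to $\pi_0\propto e^{-U_0}$, which is within a factor $e^{\pm\ell}$ of $\pi$, and get $\pi(S_3)\ge e^{-2\ell}rp/(2\sqrt d)$. Hence
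$$\phi\ge\frac{\alpha e^{-2\ell}r}{8\sqrt d}.$$
The uniform law on $D_0$ has density at most $(2d)^de^{W+\ell}$ with respect to $\pi$. Starting from it, the second result gives the claim. ∎

The next comparison follows from a standard sign-change argument.

**Lemma 8.** Let $p(t)\propto(1-t^2)^4$ on $(-1,1)$. Let $q$ be a density on $(-1,1)$ with mean zero such that $q/p$ is log-concave. Then $\mathbb E_q(1-t^2)^{-4}\le5$.

*Proof.* The set $\{q\ge p\}$ is an interval. It has positive length because both densities integrate to one. Let $g$ be convex and continuous on $[-1,1]$, and let $l$ be the affine function that agrees with $g$ at the endpoints of this interval. Then $(g-l)(q-p)\le0$ everywhere. Also $\int l\,(q-p)=0$, since $p$ and $q$ have the same mean. Hence $\mathbb E_qg\le\mathbb E_pg$.

By monotone convergence, this extends to the convex function $(1-t^2)^{-4}$. Its mean under $p$ is $2/\int_{-1}^1(1-t^2)^4\,dt=315/128\le5$. ∎

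### A.4 Proof of Lemma 5

The function $H$ vanishes on every prefix $[i]$, and $\operatorname{def}(H)\le\ell/4$. On $[0,4]^d$, the convex function $\bar H(x)=4H^-(x/4)$ therefore satisfies
$$\bar H\le\widehat H\le\bar H+\ell.$$
Lemma 2(c) with singleton blocks gives $H\ge-d\ell/2$. So $\widehat H\ge-2d\ell$ and $\bar H\ge-3d\ell$ on $[0,4]^d$.

We have $z\in[1,3]^d$ and $z_i-z_{i+1}\ge1/d$. Thus $z+D\subseteq[0,4]^d$, and $z+\xi$ is nonincreasing for $\xi\in D_0$. On $D_0$ it follows that $\widehat H(z+\xi)=0$. Also $R\le2$ there.

*Step 1: finding $\theta$.* We have $\Lambda(0)\le2d\ell+d\log2$. Restricting the integral to those $\xi$ with $\operatorname{sign}(\theta_i)\xi_i\in[\frac1{4d},\frac1{2d}]$ for all $i$, where $\operatorname{sign}(0)=1$, gives
$$\Lambda(\theta)\ge\frac{\|\theta\|_1}{4d}-d\log(4d)-2.$$
So the convex function $\Lambda$ is coercive and has a minimizer in the Euclidean ball of radius $B=4d(2d\ell+d\log(8d)+2)$.

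For $\theta$ in this ball, Lemma 7 applies to $U_\theta$. We obtain $U_0$ by replacing $\widehat H$ with $\bar H$, and take $W=3d\ell+2\sqrt dB+2$.

A sample $\xi\sim\pi_\theta$ is an unbiased estimate of $\nabla\Lambda(\theta)$ and has norm at most $\sqrt d$. After $k$ steps of projected stochastic gradient descent on the ball, the average iterate has suboptimality $O(B\sqrt{d\log(4/\delta)/k})$ with probability at least $1-\delta/4$ [20]. Hence polynomially many samples implement line 4. We treat all samples as exact, and account for their error at the end.

*Step 2: the region $E$ has enough mass.* Let $\bar\Lambda$ be defined like $\Lambda$, with $\bar H$ in place of $\widehat H$. Then $\bar\Lambda\ge\Lambda$, so $\bar\Lambda$ has a minimizer $\theta^*$. The corresponding density
$$\pi^*(\xi)\propto\exp\big(-\bar H(z+\xi)+\theta^{*\top}\xi-R(\xi)\big)$$
has mean $\nabla\bar\Lambda(\theta^*)=0$. Consequently,
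$$\mathrm{KL}(\pi^*\|\pi_\theta)=\mathbb E_{\pi^*}\big[(\widehat H-\bar H)(z+\xi)\big]+\Lambda(\theta)-\bar\Lambda(\theta^*)\le\ell+1\le2\ell. \tag{11}$$
Marginals of log-concave functions are log-concave by Prékopa's theorem, so Lemma 8 applies to each coordinate of $\pi^*$. Markov's inequality gives $\pi^*(E)\ge1/2$. By data processing,
$$\mathrm{KL}(\pi^*\|\pi_\theta)\ge\pi^*(E)\log\frac1{\pi_\theta(E)}-\log2,$$
and so $\pi_\theta(E)\ge e^{-6\ell}$. The conditional law $\nu=\pi_\theta(\cdot\mid E)$ thus satisfies
$$\mathrm{KL}(\nu\|\pi_\theta)\le6\ell. \tag{12}$$
On $E$ we have $\|\nabla R\|_1\le\sum_i8/(1-\xi_i^2)\le80d$. Rejection sampling and Hoeffding's inequality therefore implement line 5 with $\operatorname{poly}(d,\log(1/\delta))e^{6\ell}$ samples, except with probability $\delta/4$.

*Step 3: a change of variables.* Let $\mu$ be $\nu$ or $\pi^*$, and let $T$ be an invertible affine map that sends the support of $\mu$ into a compact subset of $D$. Write $T\mu$ for the image measure. Then
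$$0\le\mathrm{KL}(T\mu\|\pi_\theta)=\mathrm{KL}(\mu\|\pi_\theta)+\mathbb E_\mu\big[U_\theta(T\xi)-U_\theta(\xi)\big]-\log|\det T|. \tag{13}$$

*Step 4: translations.* Let $s=\frac18\sqrt{\ell/d}$. Since $\ell\le\sqrt d$, every $\xi\in E$ satisfies
$$1-\xi_i^2\ge(10d)^{-1/4}\ge4s.$$
Moving $\xi_i$ by at most $s$ therefore keeps it in $(-1,1)$ and reduces $1-\xi_i^2$ by at most half. The second derivative of $-4\log(1-t^2)$ is at most $16/(1-t^2)^2$. So for $\xi\in E$ and $A\subseteq[d]$,
$$R(\xi\pm s\mathbf 1_A)-R(\xi)\le\pm s\,\mathbf 1_A^\top\nabla R(\xi)+320s^2d=\pm s\,\mathbf 1_A^\top\nabla R(\xi)+5\ell.$$
Lemma 2(b) gives $\widehat H(z+\xi+s\mathbf 1_A)\le\widehat H(z+\xi)+sH(A)+2\ell$. Apply (13) with $\mu=\nu$ and $T\xi=\xi+s\mathbf 1_A$. With (12), this yields
$$0\le13\ell+sH(A)-s\bar u(A).$$
Next take $T\xi=\xi-s\mathbf 1$. This leaves $\widehat H(z+\xi)$ unchanged because $H([d])=0$, so $0\le11\ell+s\bar u([d])$.

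Including the estimation error of line 5, and writing $\Delta=105\sqrt{d\ell}$, we obtain
$$u(A)\le H(A)+\Delta\ \text{ for all }A,\qquad u([d])\ge-\Delta. \tag{14}$$

*Step 5: a contraction.* Take $\mu=\pi^*$ and $T\xi=\xi/2-z/8$. Then $\|T\xi\|_\infty\le7/8$, so $R(T\xi)-R(\xi)\le6d$. Moreover,
$$z+T\xi=\tfrac12(z+\xi)+\tfrac38z\qquad\text{and}\qquad\widehat H(z)=0.$$
Lemma 2(b) thus gives $\widehat H(z+T\xi)\le\frac12\widehat H(z+\xi)+\ell$. By Jensen's inequality, $\mathbb E_{\pi^*}\widehat H(z+\xi)\ge\bar H(z)\ge-\ell$. Since $\pi^*$ has mean zero, (11) and (13) give
$$0\le2\ell+\tfrac32\ell+\tfrac18\theta^\top z+6d+d\log2.$$
So $\theta^\top z\ge-O(d)$. As $\|u-\theta\|_1\le80d+1$, we also have $u^\top z\ge-O(d)$.

The vector $z-v$ is nonincreasing and lies in $[0,2]^d$. Its level sets are prefixes, on which $H$ vanishes. Integrating (14) over these level sets gives $u^\top(z-v)\le2\Delta$. Hence $u^\top v\ge-O(d)$, and
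$$u^\top w=w_d\,u([d])+\rho\,u^\top v\ge-\Delta-O(\rho d). \tag{15}$$

Finally, $y(A)-G(A)=\tau(u(A)-H(A))$, and by (2), $\widehat G(w)-y^\top w=-\tau u^\top w$. With $\tau=4\gamma/\ell$, the bounds (14) and (15) are the two claims of the lemma. If $J$ is the total number of samples, we run Lemma 7 with accuracy $\delta/(2J)$. The actual and exact samples can then be coupled to agree except with probability $\delta/2$, so the total failure probability is at most $\delta$. ∎
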